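\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\LL}{\mathcal L}

\title{A sharp weak coupling threshold for the curse of dimensionality in FBSDEs with jumps and drivers $f(t,x,y)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error estimates with dimension-free constants for the deep learning approximation of coupled forward-backward stochastic differential equations with jumps (FBSDEJs) have been obtained under weak coupling conditions. We determine how far these conditions can be relaxed when the driver depends only on $(t,x,y)$. The Lipschitz and monotonicity constants of the coefficients, taken in the Euclidean, Frobenius and $L^2$ norms, define an explicit time $T^*$. For horizons $T<T^*$, the terminal loss and the step size control the error uniformly in the dimension $d$, and $Y_0$ can be approximated with a number of coefficient evaluations independent of $d$. For every $T>T^*$, provided that the noise is allowed to depend on the backward component, we construct uniquely solvable FBSDEJs with diffusion matrix $I_d/\sqrt d$ on which, for large $d$, every randomized algorithm needs $e^{cd}$ evaluations to find $Y_0$ within $1/4$. On the same examples the deep FBSDE scheme can have an exponentially small loss together with an error of at least $3/4$.
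\end{abstract}

\begin{keywords}
forward-backward stochastic differential equations with jumps, weak coupling, curse of dimensionality, lower bounds, deep learning, error estimates
\end{keywords}

\begin{AMS}
60H35, 65C30, 65M15, 65Y20, 60H10
\end{AMS}

\section{Introduction}
This paper aims to find the exact range of coupling strengths in which coupled forward-backward stochastic differential equations with jumps (FBSDEJs), with a driver of the form $f(t,x,y)$, can be solved without the curse of dimensionality. Its main result is a lower bound that applies to every numerical method based on evaluations of the coefficients.

FBSDEJs represent the solutions of parabolic integro-differential equations (PIDEs) \cite{BBP}, which makes it possible to replace spatial grids by simulation. For decoupled equations this approach provably succeeds: multilevel Picard methods have polynomial cost for large classes of semilinear problems (see, for example, \cite{HJKNW,HN,NNW}). For coupled equations driven by Brownian motion, Bender and Zhang \cite{BZ} proved the convergence of a Markovian iteration under weak coupling or monotonicity conditions. Under conditions of the same kind, Han and Long \cite{HL} bounded the error of the deep BSDE method \cite{EHJ} by its terminal loss and the step size. An a posteriori estimate for decoupled equations had been given by Bender and Steiner \cite{BS}.

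Wang, Wang, Li, Gao and Fu \cite{WWLGF} carried this analysis over to FBSDEJs whose drift, diffusion and jump sizes depend on the backward component. Their Theorem 3.1 bounds the squared error by $C(h^{1-\epsilon}+\mbox{loss})$, with $C$ independent of the dimension $d$. It requires a short horizon, weak coupling in one direction, or strong dissipation. Later a posteriori estimates cover decoupled equations with infinite activity \cite{GOP} and monotone McKean--Vlasov equations with jumps \cite{FG}. For strong coupling, a numerical failure of the deep BSDE method is reported in \cite{AAO}. On the other hand, Bender and Flierl \cite{BF} recently removed the weak coupling conditions for nondegenerate Brownian equations whose PDE has a sufficiently regular solution. Their constant involves bounds on the derivatives of that solution.

These results leave open whether weak coupling is only a device of the proofs or is needed for high-dimensional computation itself. We show that it is needed, and we find its sharp form. The constants in the weak coupling conditions define a time $T^*$, given in (\ref{Tstar}). If $T<T^*$, the estimate of \cite{WWLGF} holds with a dimension-free constant, and the number of evaluations needed to approximate $Y_0$ is bounded in $d$. If $T>T^*$ and the noise may depend on $Y$, however weakly, then both the best constant and the number of evaluations grow at least exponentially in $d$. The hard problems are uniquely solvable, have finitely many jumps, and use the diffusion matrix $I_d/\sqrt d$ of the high-dimensional experiment in \cite{WWLGF}. We know of no earlier exponential lower bound, valid for all randomized algorithms, for coupled forward-backward equations with dimension-free Lipschitz constants. Exponential bounds are classical for global optimization and stochastic control \cite{NY,CT}, but our equations contain no optimization and no nonlinear function of the gradient.

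The mechanism is the following. Beyond $T^*$ the solution of the PIDE can develop a front of width about $1/d$. When the jump sizes depend on the solution, the equation is not in conservation form, and a tilted front travels faster than an untilted one. We tilt the data only above a spherical cap of exponentially small measure. The faster piece of the front then reaches the point of evaluation and changes $Y_0$ from nearly $0$ to nearly $1$.

Several ingredients are borrowed. Bounding the Lipschitz constant of a decoupling field by a dominating ODE is the method of \cite{MWZZ}; see also \cite{HRT}. Given this bound, our results for $T<T^*$ adapt the arguments of \cite{BZ,BS,HL}. The dependence of nonconservative shocks on the regularization is well known \cite{DLM}, as are barriers built from travelling waves \cite{BSS}. The final argument with a hidden perturbation is standard in complexity theory \cite{NY}. What is new is the construction of the hard problems and the fact that it works at every horizon beyond $T^*$.

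Section 2 describes the equations, the scheme and the model of computation, and Section 3 states the assumptions and the main results. The case $T<T^*$ is treated in Section 4. The hard problems are constructed in Section 5 and analysed in Section 6, and the lower bounds are deduced in Section 7. Section 8 lists the cases that remain open.

\section{Coupled FBSDEJs and their numerical approximation}
This section fixes the notation and says what is meant by an algorithm.

\subsection{Coupled FBSDEJs}
Let $W$ be a $d$-dimensional Brownian motion. Let $\mu$ be an independent Poisson random measure with compensator $\lambda(de)\,dt$, where $\lambda$ is a L\'evy measure on $E=\RR^d\setminus\{0\}$, and let $\tilde\mu$ be the compensated measure. We use the augmented filtration $(\mathcal F_t)$ of $(W,\mu)$ and write $\EE_t$ for the conditional expectation given $\mathcal F_t$. For $\xi\in\RR^d$ we consider
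\begin{equation}\label{fbsde}
\left\{
\begin{aligned}
X_t={}&\xi+\int_0^t b(s,X_s,Y_s)\,ds+\int_0^t\sigma(s,X_s,Y_s)\,dW_s\\
&+\int_0^t\!\!\int_E\beta(s,X_{s-},Y_{s-},e)\,\tilde\mu(de,ds),\\
Y_t={}&g(X_T)+\int_t^T f(s,X_s,Y_s)\,ds-\int_t^TZ_s\,dW_s-\int_t^T\!\!\int_EU_s(e)\,\tilde\mu(de,ds),
\end{aligned}\right.
\end{equation}
with $X_t\in\RR^d$ and $Y_t\in\RR$. Solutions are square integrable in the usual sense. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, the Frobenius norm of a matrix, and the $L^2(\lambda)$ norm of a function of $e$. For fixed $y\in\RR$ put
\begin{align*}
\LL_yv={}&\partial_tv+b\cdot\nabla v+\tfrac12{\rm Tr}(\sigma\sigma^{\mathsf T}\nabla^2v)\\
&+\int_E\big(v(t,x+\beta)-v(t,x)-\beta\cdot\nabla v\big)\,\lambda(de),
\end{align*}
with the coefficients evaluated at $(t,x,y)$. The PIDE associated with (\ref{fbsde}) is $\LL_uu+f(t,x,u)=0$, $u(T,\cdot)=g$.

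\subsection{The deep FBSDE scheme}
Let $h=T/N$ and $t_n=nh$. The scheme of \cite{WWLGF}, in the version with $f$ evaluated at the left endpoint, starts from $X^\pi_0=\xi$ and a number $Y_0^\pi$ and sets
\begin{align}
X^\pi_{n+1}&=X^\pi_n+b\,h+\sigma\,\Delta W_n+\int_E\beta\,\tilde\mu(de,(t_n,t_{n+1}]),\label{eulerX}\\
Y^\pi_{n+1}&=Y^\pi_n-f\,h+Z^\pi_n\Delta W_n+\int_EU^\pi_n(e)\,\tilde\mu(de,(t_n,t_{n+1}]).\label{eulerY}
\end{align}
Here $\Delta W_n=W_{t_{n+1}}-W_{t_n}$ and the coefficients are evaluated at $(t_n,X_n^\pi,Y_n^\pi)$. The controls $Z_n^\pi$ and $U_n^\pi$ are neural networks with input $(X_n^\pi,Y_n^\pi)$. We only use that they are measurable functions of linear growth. Training minimizes the loss
\[
\mathcal J^\pi=\EE|g(X_N^\pi)-Y_N^\pi|^2 .
\]

\subsection{General algorithms}
A \emph{query} is a point $(t,x,y)$, and its answer consists of the values of $b,\sigma,\beta,f,g$ at that point. An \emph{algorithm} knows $d,T,\xi,\lambda$ and the constants in the assumptions below. It chooses queries adaptively, may use randomness and unlimited arithmetic, and returns a number. Its \emph{cost} is the largest number of queries that it makes. In the lower bound, the answers may also contain all derivatives of the coefficients that exist at the query point. Training (\ref{eulerX})--(\ref{eulerY}) by a stochastic gradient method is an algorithm in this sense, whatever the networks are.

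\section{Assumptions and main results}
Fix $k_1,k_2\in\RR$, $b_y,s_x,s_y,f_x\ge0$ and $g_x>0$. We write $\Delta x=x-x'$ and $\Delta y=y-y'$.

\begin{assumption}\label{A1}
For all $t,x,x',y,y'$,
\begin{align*}
(b(t,x,y)-b(t,x',y))\cdot\Delta x&\le k_1|\Delta x|^2,\\
|b(t,x,y)-b(t,x,y')|^2&\le b_y|\Delta y|^2,\\
|\sigma(t,x,y)-\sigma(t,x',y')|^2+|\beta(t,x,y)-\beta(t,x',y')|^2&\le s_x|\Delta x|^2+s_y|\Delta y|^2,\\
(f(t,x,y)-f(t,x,y'))\Delta y&\le k_2|\Delta y|^2,\\
|f(t,x,y)-f(t,x',y)|^2&\le f_x|\Delta x|^2,\\
|g(x)-g(x')|^2&\le g_x|\Delta x|^2 .
\end{align*}
\end{assumption}

\begin{assumption}\label{A2}
The functions $b,\sigma,\beta,f$ are Lipschitz in $(x,y)$ and $\frac12$-H\"older in $t$, with constant $K$. Their norms at $(t,0,0)$, as well as $|g(0)|$ and $|\xi|$, are at most $K$.
\end{assumption}

These are the constants of \cite{WWLGF}, with $s_x=\sigma_x+\beta_x$ and $s_y=\sigma_y+\beta_y$. Only these sums enter the weak coupling conditions there. We measure $\beta$ in $L^2(\lambda)$, which is the norm that the proofs in \cite{WWLGF} use. Unlike \cite{WWLGF}, we impose no sign on $k_1,k_2$ and no monotonicity on $g$.

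Define
\[
P(\ell)=\sqrt{f_x}+\Big(k_1+k_2+\frac{s_x}2\Big)\ell+\sqrt{b_y}\,\ell^2+\frac{s_y}{2}\,\ell^3 ,
\]
and let $T^*$ be the blow-up time of the solution of $L'=P(L)$, $L(0)=\sqrt{g_x}$. Thus
\begin{equation}\label{Tstar}
T^*=\int_{\sqrt{g_x}}^\infty\frac{d\ell}{P(\ell)}\quad\mbox{if $P>0$ on $[\sqrt{g_x},\infty)$},\qquad T^*=\infty\quad\mbox{otherwise}.
\end{equation}

\begin{theorem}[Dimension-free estimates below the threshold]\label{thA}
Let Assumptions \ref{A1} and \ref{A2} hold and let $T<T^*$. Then (\ref{fbsde}) has a unique solution. Moreover, there are $C$ and $h_0>0$, depending only on $T$, $K$ and the constants of Assumption \ref{A1}, with the following properties.
\begin{itemize}
\item[\rm(i)] For $h\le h_0$ and every choice of $Y_0^\pi$ and of the networks,
\begin{equation}\label{apost}
\begin{aligned}
&\max_{n<N}\sup_{t_n\le t\le t_{n+1}}\EE\big(|X_t-X_n^\pi|^2+|Y_t-Y_n^\pi|^2\big)\\
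&\qquad+\sum_{n<N}\int_{t_n}^{t_{n+1}}\EE\big(|Z_t-Z_n^\pi|^2+|U_t-U_n^\pi|^2\big)\,dt\le C(h+\mathcal J^\pi).
\end{aligned}
\end{equation}
\item[\rm(ii)] For $0<\varepsilon\le1/2$, there is an algorithm of cost at most $\exp(C\log^2(1/\varepsilon))$ that approximates $Y_0$ with root mean square error at most $\varepsilon$.
\end{itemize}
\end{theorem}

\begin{theorem}[Curse of dimensionality beyond the threshold]\label{thB}
Let $s_y>0$ and $T>T^*$. There are $K$, $c>0$ and $d_0$ such that for every $d\ge d_0$ there is a family of problems (\ref{fbsde}) with the following properties. Each problem satisfies Assumptions \ref{A1} and \ref{A2} and has a unique solution. All of them share $\xi,b,\sigma,\beta,\lambda$, with $\sigma=I_d/\sqrt d$ and $\lambda(E)=d^2$. Furthermore:
\begin{itemize}
\item[\rm(i)] Every algorithm that, on each problem of the family, finds $Y_0$ with error less than $1/4$ with probability at least $2/3$ has cost at least $e^{cd}$.
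\item[\rm(ii)] The family contains a problem for which the choice $Y_0^\pi=0$, $Z^\pi=0$, $U^\pi=0$ gives
\[
|Y_0-Y_0^\pi|\ge\frac34,\qquad \lim_{h\to0}\mathcal J^\pi\le e^{-cd}.
\]
Hence any constant $C$ for which (\ref{apost}) holds for all small $h$ is at least $\frac9{16}e^{cd}$. The same is true with $h^{1-\epsilon}$, $\epsilon<1$, in place of $h$.
\end{itemize}
\end{theorem}

Each of the five cases in Assumption 3 of \cite{WWLGF} (small $T$; small $b_y,s_y$; small $f_x,g_x$; very negative $k_1$; very negative $k_2$) is a way of ensuring $T<T^*$. For $s_y>0$, the two theorems show that this single inequality is the sharp form of that assumption for drivers $f(t,x,y)$, apart from the case $T=T^*$.

\begin{remark}\rm
If $k_1=k_2=b_y=s_x=f_x=0$, then $T<T^*$ means $s_yg_xT<1$. The condition $L_0\le e^{-1}$ of \cite{WWLGF} becomes $s_yg_xT\exp(2T+s_yg_xT)\le e^{-1}$, which forces $s_yg_xT<0.28$. If instead $b_y>0$ and $k_1=k_2=s_x=f_x=0$, then $T^*<(b_yg_x)^{-1/2}$ for every $s_y>0$. So when $b_yg_xT^2\ge1$, an arbitrarily weak dependence of the jumps on $Y$ is enough for the curse of dimensionality.
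\end{remark}

Below, $C$ and $c$ are positive constants that do not depend on $d$ and may change between occurrences. Constants that may depend on $d$ are written $C_d$.

\section{Error estimates below the threshold}
A \emph{decoupling field} on $[t',T]$ is a function $u$, uniformly Lipschitz in $x$, with the following property. For every $t\in[t',T]$ and every square integrable $\mathcal F_t$-measurable initial value, the system on $[t,T]$ has a unique solution, and this solution satisfies $Y_s=u(s,X_s)$.

We recall the standard local theory (see \cite{Ant,Del}, and \cite{LW} for jumps). Suppose that the terminal function is $\bar L$-Lipschitz and the time interval has length $\delta\le1$. Given a process $Y$, solve the forward equation and form $\EE_t[g(X_T)+\int_t^Tf(s,X_s,Y_s)\,ds]$. By the It\^o isometry and Gronwall's inequality, this map has Lipschitz constant at most $C(1+\bar L)\sqrt\delta$ for the norm $\sup_t(\EE|Y_t|^2)^{1/2}$. For $\delta\le\delta(\bar L,K)$ it is a contraction, and its fixed points define a decoupling field. Fields on adjacent intervals can be concatenated. This gives the following continuation principle.

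\emph{If the Lipschitz constants of the decoupling fields on intervals $[t',T]$ are bounded by a number $\bar L$ independent of $t'\ge0$, then there is a decoupling field on $[0,T]$, and}
\begin{equation}\label{ureg}
|u(t,x)|\le C_0(1+|x|),\qquad|u(t,x)-u(s,x)|\le C_0(1+|x|)|t-s|^{1/2},
\end{equation}
\emph{where $C_0$ depends only on $\bar L$, $K$ and $T$.}

\begin{lemma}[Lipschitz constant of the decoupling field]\label{lip}
Under the assumptions of Theorem \ref{thA}, there is a decoupling field $u$ on $[0,T]$, and $u(t,\cdot)$ is $L(T-t)$-Lipschitz.
\end{lemma}

\begin{proof}
Let $u$ be a decoupling field on $[t',T]$, and let $\ell(t)$ be the Lipschitz constant of $u(t,\cdot)$. Write $P(\ell)=\sqrt{f_x}+\ell P_1(\ell)$. The polynomial $P_1$ is nondecreasing on $[0,\infty)$. For the solutions started at $(t,x)$ and $(t,x')$, It\^o's formula and $|\Delta Y_s|\le\ell(s)|\Delta X_s|$ give
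\[
\EE|\Delta X_s|^2\le|\Delta x|^2\exp\int_t^s\big(2k_1+s_x+2\sqrt{b_y}\,\ell(r)+s_y\ell(r)^2\big)\,dr .
\]
Linearizing $f$ in $y$ gives
\[
|\Delta Y_t|\le\sqrt{g_x}\,e^{k_2(T-t)}\EE|\Delta X_T|+\sqrt{f_x}\int_t^Te^{k_2(s-t)}\EE|\Delta X_s|\,ds .
\]
Therefore
\[
\ell(t)\le\tilde\ell(t):=\sqrt{g_x}\,e^{\int_t^TP_1(\ell(r))dr}+\sqrt{f_x}\int_t^Te^{\int_t^sP_1(\ell(r))dr}\,ds .
\]
We have $-\tilde\ell'=\sqrt{f_x}+P_1(\ell)\tilde\ell\le P(\tilde\ell)$ almost everywhere, and $\tilde\ell(T)=\sqrt{g_x}$. Comparison of ODEs yields $\ell(t)\le L(T-t)$. Since $T<T^*$, the continuation principle applies.
\end{proof}

\begin{lemma}[Euler scheme with an inexact backward component]\label{pert}
Under the assumptions of Theorem \ref{thA}, let $(X,Y)$ be the solution started at $(t_n,x)$. Let $\hat Y_j$, $n\le j<N$, be square integrable and adapted, where the filtration may be enlarged by independent randomness. Define $\hat X$ by $\hat X_n=x$ and the recursion (\ref{eulerX}) with $\hat Y_j$ in place of $Y_j^\pi$. Put
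\begin{gather*}
\Xi_n=g(\hat X_N)+h\sum_{j=n}^{N-1}f(t_j,\hat X_j,\hat Y_j),\\
\mathcal R=h(1+|x|^2)+h\sum_{j=n}^{N-1}\EE|\hat Y_j-u(t_j,\hat X_j)|^2 .
\end{gather*}
Then
\[
\max_{n\le j\le N}\EE|\hat X_j-X_{t_j}|^2+\EE\Big|\Xi_n-g(X_T)-\int_{t_n}^Tf(s,X_s,Y_s)\,ds\Big|^2\le C\mathcal R .
\]
In particular, $|\EE\,\Xi_n-u(t_n,x)|^2\le C\mathcal R$.
\end{lemma}

\begin{proof}
Since $Y_s=u(s,X_s)$, the process $X$ solves an SDE with Lipschitz coefficients. By (\ref{ureg}), for $s\in[t_j,t_{j+1}]$,
\begin{equation}\label{incr}
\EE|X_s-X_{t_j}|^2+\EE|Y_s-Y_{t_j}|^2\le Ch(1+|x|^2).
\end{equation}
Also $|\hat Y_j-Y_{t_j}|\le|\hat Y_j-u(t_j,\hat X_j)|+C|\hat X_j-X_{t_j}|$. So for each of $b,\sigma,\beta,f$, the mean square difference between the values at $(t_j,\hat X_j,\hat Y_j)$ and at $(s,X_s,Y_s)$ is at most
\[
C\big(h(1+|x|^2)+\EE|\hat Y_j-u(t_j,\hat X_j)|^2+\EE|\hat X_j-X_{t_j}|^2\big).
\]
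The It\^o isometry and the discrete Gronwall inequality give the bound for $\hat X$, and the bound for $\Xi_n$ follows.
\end{proof}

\emph{Proof of Theorem \ref{thA}.}
Unique solvability follows from Lemma \ref{lip}.

(i) Let $e_n=\EE|Y_n^\pi-u(t_n,X_n^\pi)|^2$ and $e_*=\max_{n<N}e_n<\infty$. We apply Lemma \ref{pert} with $\hat Y=Y^\pi$. Started at time $0$, it gives $\EE|X_n^\pi|^2\le C(1+e_*)$. By (\ref{eulerY}),
\[
Y_n^\pi=\EE_{t_n}\big[\Xi_n+Y_N^\pi-g(X_N^\pi)\big].
\]
The lemma, applied conditionally on $\mathcal F_{t_n}$, therefore gives
\[
e_n\le2\mathcal J^\pi+Ch(1+e_*)+Ch\sum_{j=n}^{N-1}e_j .
\]
For small $h$, Gronwall's inequality yields $e_*\le C(h+\mathcal J^\pi)+Che_*$, and so $e_*\le C(h+\mathcal J^\pi)$. Lemma \ref{pert} and (\ref{incr}) now bound the errors in $X$ and $Y$. The stochastic integrals in (\ref{eulerY}) add up to $\Xi_0+Y_N^\pi-g(X_N^\pi)-Y_0^\pi$. Those in the backward equation of (\ref{fbsde}) add up to $g(X_T)+\int_0^Tf\,ds-Y_0$. The difference has second moment at most $C(h+\mathcal J^\pi)$, and the It\^o isometry bounds the errors in $Z$ and $U$.

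(ii) We run a Markovian iteration with nested sampling. Let $u_0=0$. To sample $u_i(t_n,x)$, average $N$ independent copies of $\Xi_n$, in which each $\hat Y_j$ is a fresh sample of $u_{i-1}(t_j,\hat X_j)$. Then truncate the average at $\pm C_0(1+|x|)$. By (\ref{ureg}), truncation does not increase the error. It also ensures that $\EE|\hat X_j|^2+\EE\,\Xi_n^2\le C(1+|x|^2)$. By Lemma \ref{pert}, the numbers
\[
\varepsilon_i(n)=\sup_x\frac{\EE|u_i(t_n,x)-u(t_n,x)|^2}{1+|x|^2}
\]
satisfy $\varepsilon_i(n)\le C'h+C'h\sum_{j=n}^{N-1}\varepsilon_{i-1}(j)$, with $C'$ independent of $d$, $h$ and $i$. For $h\le1/(4C')$, the weighted maximum $\|\varepsilon_i\|=\max_ne^{4C't_n}\varepsilon_i(n)$ then satisfies $\|\varepsilon_i\|\le Ch+\frac12\|\varepsilon_{i-1}\|$. Hence $\varepsilon_i(0)\le C(h+2^{-i})$. One sample of $u_i(0,\xi)$ costs at most $(2N+2)^{2i}$ queries. It remains to take $N$ of order $\varepsilon^{-2}$ and $i$ of order $\log(1/\varepsilon)$.
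\hfill$\Box$

\section{Construction of the hard problems}
From now on $s_y>0$ and $T>T^*$. We write $[r]_a^b=\min(\max(r,a),b)$. All parameters chosen in this section and the next are independent of $d$.

\subsection{A linear system that attains the threshold}
For $\iota\in(0,1)$ and $q\ge0$ set $k=k_1-\iota$ and
\begin{gather*}
\Sigma=\sqrt{(1-\iota)(s_y+s_xq^2)},\qquad\nu=\frac{\Sigma}{q+\iota},\qquad F=\frac{(1-\iota)\sqrt{f_x}}{1+\iota q},\\
H_\iota(q)=(1-\iota)\sqrt{b_y}+(k+k_2)q+Fq^2+\nu\Sigma-\tfrac12\nu^2q .
\end{gather*}

\begin{lemma}\label{ode}
For small $\iota$, the solution of $q'=H_\iota(q)$, $q(0)=0$, exists on $[0,T]$, is increasing, and satisfies $q(T)>g_x^{-1/2}$.
\end{lemma}

\begin{proof}
We have
\[
\nu\Sigma-\tfrac12\nu^2q=\frac{\Sigma^2(q+2\iota)}{2(q+\iota)^2}\ge\frac{(1-\iota)s_y}{2(q+\iota)} .
\]
Thus $H_\iota$ is smooth on $[0,\infty)$, has linear growth, and is positive at $0$. So the solution is global and increasing. The same formula shows that $H_\iota(q)\ge1$ when $q$ and $\iota$ are both small. It also shows that $H_\iota(q)\to q^2P(1/q)$ as $\iota\to0$, locally uniformly on $(0,\infty)$. This limit is positive on $(0,g_x^{-1/2}]$, because $T^*<\infty$. By dominated convergence, the time at which $q$ reaches $g_x^{-1/2}$ satisfies
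\[
\int_0^{g_x^{-1/2}}\frac{dq}{H_\iota(q)}\longrightarrow\int_0^{g_x^{-1/2}}\frac{dq}{q^2P(1/q)}=T^*<T .
\]
This proves the lemma.
\end{proof}

Fix such an $\iota$ and regard $\Sigma,\nu,F$ as smooth functions of $t$ through $q(t)$. Put
\begin{gather*}
a_1=\frac{(1-\iota)s_y}{\Sigma},\qquad a_2=\frac{(1-\iota)s_xq}{\Sigma},\qquad B=(1-\iota)\sqrt{b_y}+\nu a_1,\\
\alpha=k+\nu a_2-\tfrac12\nu^2,\qquad\psi(t)=\exp\Big(-\int_0^t\alpha\,ds\Big).
\end{gather*}
The functions $\nu,a_1,B$ are strictly positive on $[0,T]$. Since $a_1+a_2q=\Sigma$,
\begin{equation}\label{ricc}
q'=B+(\alpha+k_2)q+Fq^2 .
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
(a_1|\Delta y|+a_2|\Delta x|)^2\le(1-\iota)(s_x|\Delta x|^2+s_y|\Delta y|^2).
\end{equation}

For $\tau\in[0,T)$, let $(\rho_*,y_*)$ solve on $[\tau,T]$ the linear system
\begin{equation}\label{lin}
\rho_*'=\alpha\rho_*+By_*,\qquad y_*'=-k_2y_*-F\rho_*,\qquad\rho_*(\tau)=0,\quad y_*(\tau)=1 .
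\end{equation}
For $\tau=0$, (\ref{ricc}) shows that $y_*=\exp(-\int_0^t(k_2+Fq)\,ds)$ and $\rho_*=qy_*$. By Lemma \ref{ode} and continuity in $\tau$, there are $\tau_0\in(0,\min(1,T))$ and $\ell_0<\sqrt{g_x}$ such that for all $\tau\le\tau_0$,
\[
y_*>0\ \mbox{ on }[\tau,T],\qquad\rho_*>0\ \mbox{ on }(\tau,T],\qquad\ell_*:=\frac{y_*(T)}{\rho_*(T)}\le\ell_0 .
\]
On $[0,\tau]$ we set $\rho_*=0$ and $y_*(t)=e^{k_2(\tau-t)}$. Let $p=\psi\rho_*$, so that
\[
p(t)=\int_\tau^t\psi By_*\,ds\qquad\mbox{for }t\ge\tau .
\]
Fix $\Lambda\ge1$ such that $y_*\le\Lambda$ and $2+p(T)\le\Lambda\psi$ on $[0,T]$, for all $\tau\le\tau_0$.

\subsection{The forward coefficients}
Let $A\ge1$ be a large parameter. Let $m=\lfloor d/2\rfloor$ and write $x=(z,w)\in\RR^m\times\RR^{d-m}$. Set
\begin{gather*}
R(t)=A\exp\int_0^t\big(k+\tfrac12\nu^2\big)\,ds,\qquad\rho(t,x)=\frac{|z|^2-R(t)^2}{2R(t)},\\
\varrho=\psi\rho,\qquad\tilde w=e^{-kt}w,\qquad\bar\rho=[\rho]_{-\Lambda}^\Lambda,\qquad\bar y=[y]_0^\Lambda .
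\end{gather*}
Let $\xi=(A,0,\dots,0)$, so that $\rho(0,\xi)=0$. Let $\lambda$ be $d^2$ times the uniform probability measure on the sphere of radius $1/d$ in $\RR^m\times\{0\}$. This measure is symmetric, and its matrix of second moments on $\RR^m$ is $I_m/m$. Define
\begin{equation}\label{coef}
\begin{gathered}
b=kx+(1-\iota)\sqrt{b_y}\;\bar y\,\frac{R\,(z,0)}{\max(|z|^2,(1-\iota)R^2)},\qquad\sigma=\frac{I_d}{\sqrt d},\\
\beta=a(t,x,y)\,e,\qquad a=\Big(\nu^2R^2-\frac md+2\nu R\,(a_1\bar y+a_2\bar\rho)\Big)^{1/2}.
\end{gathered}
\end{equation}
For large $A$ the function $a$ is well defined, and $a=\nu R\,(1+O(1/A))$ uniformly.

\subsection{The backward coefficients}
Let $\theta\in(0,1]$ be a small parameter. For $j=0,1$ put
\begin{equation}\label{speed}
\begin{gathered}
G_j(y)=\nu(0)^2A^2+2\nu(0)a_1(0)A\,y+\frac{j\theta^2}{2},\\
c_j=B(0)\,\frac{\int_0^1y\,G_j(y)^{-1}dy}{\int_0^1G_j(y)^{-1}dy}.
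\end{gathered}
\end{equation}
The numbers $c_0$ and $c_1$ will be the speeds of an untilted front and of a front of slope $\theta$. Because $a_1(0)>0$, the ratio $G_0/G_1$ is strictly increasing on $[0,1]$. Multiplying a probability density by a strictly increasing positive function and renormalizing raises its mean. Hence
\[
c_1>c_0>0 .
\]
Put $\kappa=(c_1-c_0)/8$ and $\bar c=c_0+4\kappa=c_1-4\kappa$.

Let $\mathcal B=\{x:|x-\xi|\le1/4\}$. We only consider $\tau\in(0,\tau_0]$ so small that
\begin{equation}\label{tau}
\begin{gathered}
\bar c\tau\le1,\qquad\kappa\tau\le\theta,\qquad e^{|k_2|\tau}\le\tfrac76,\\
|\varrho|\le1\ \mbox{ and }\ |\tilde w|\le1\ \mbox{ on }[0,\tau]\times\mathcal B .
\end{gathered}
\end{equation}
Let $r_0=2+(\int_0^Te^{-2ks}ds)^{1/2}$. The problems are indexed by a vector $\omega\in\RR^{d-m}$ which is either $0$ or a unit vector. Define
\[
\varphi_\omega(t,x)=\theta\,\Big[\omega\cdot\tilde w-\frac{\kappa\tau}\theta\Big]_0^1\,\big[r_0+1-|\tilde w|\big]_0^1,\qquad\zeta_\omega=\varrho+\varphi_\omega-\bar c\tau ,
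\]
and
\begin{equation}\label{fg}
\begin{aligned}
f_\omega(t,x,y)&=k_2y+\frac{F(t)}{\psi(t)}\,[\zeta_\omega(t,x)]_0^{p(t)},\\
g_\omega(x)&=\frac{\ell_*}{\psi(T)}\,[\zeta_\omega(T,x)]_0^{p(T)} .
\end{aligned}
\end{equation}
Note that $\varphi_0=0$, and that $f_\omega=k_2y$ for $t\le\tau$. We call (\ref{fbsde}) with the data (\ref{coef}) and (\ref{fg}) \emph{problem $\omega$}.

\begin{lemma}[Properties of the coefficients]\label{prop}
One can fix $A$ and $\theta$ such that, for every $\tau$ satisfying (\ref{tau}), all problems $\omega$ satisfy Assumptions \ref{A1} and \ref{A2}, with $K$ independent of $d$ and $\omega$. Moreover,
\begin{equation}\label{drift}
\LL_y\varrho=\psi(t)B(t)\,y\qquad\mbox{if }|\varrho(t,x)|\le2+p(T)\mbox{ and }0\le y\le\Lambda,
\end{equation}
and $\LL_y(\omega\cdot\tilde w)=0$ everywhere.
\end{lemma}

\begin{proof}
The vector field $Rz/\max(|z|^2,(1-\iota)R^2)$ has norm at most $(1-\iota)^{-1/2}$ and Lipschitz constant at most $((1-\iota)R)^{-1}$. So $b$ is $\sqrt{b_y}$-Lipschitz in $y$. Its one-sided Lipschitz constant in $x$ is at most $k+\sqrt{b_y}\Lambda/R$, which is at most $k_1$ for large $A$.

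On the set $\{|\rho|\le\Lambda\}$ we have $|\nabla\rho|=|z|/R=(1+2\rho/R)^{1/2}$. Thus $\bar\rho$ is $(1+O(1/A))$-Lipschitz in $x$. From the formula for $a^2$ we obtain
\[
|a(t,x,y)-a(t,x',y')|\le(1+O(1/A))\,(a_1|\Delta y|+a_2|\Delta x|).
\]
Since $\int_E|e|^2\lambda(de)=1$, (\ref{cs}) gives the condition on $\sigma$ and $\beta$ for large $A$.

We have $0\le\varphi_\omega\le1$, $\bar c\tau\le1$ and $\Lambda\psi\ge2+p(T)$. Hence $f_\omega$ and $g_\omega$ do not change if $\varrho$ is replaced by $\psi\bar\rho$. The function $\varphi_\omega$ is $2\theta e^{|k|T}$-Lipschitz in $x$. So $\psi^{-1}[\zeta_\omega]_0^p$ is $(1+O(1/A+\theta))$-Lipschitz in $x$. As $F\le(1-\iota)\sqrt{f_x}$ and $\ell_*\le\ell_0<\sqrt{g_x}$, the conditions on $f$ and $g$ hold for large $A$ and small $\theta$. None of these choices depends on $\tau$, $d$ or $\omega$.

The functions $b-kx$, $\bar\rho$, $a$, $\varphi_\omega$ and $p$ are bounded and Lipschitz in all variables, uniformly in $d$ and $\omega$. Also $|\sigma|=1$ and $|\xi|=A$. This gives Assumption \ref{A2}.

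Under the conditions in (\ref{drift}) we have $\bar\rho=\rho$ and $\bar y=y$, and $|z|^2\ge(1-\iota)R^2$ for large $A$. Therefore
\begin{align*}
\LL_y|z|^2&=2k|z|^2+2(1-\iota)\sqrt{b_y}\,Ry+\frac md+a^2\\
&=2k|z|^2+\nu^2R^2+2R(By+\nu a_2\rho).
\end{align*}
Since $R'=(k+\nu^2/2)R$, it follows that $\LL_y\rho=\alpha\rho+By$, which is (\ref{drift}). Finally, the component $w$ has drift $kw$ and no jumps. This gives the last identity.
\end{proof}

From now on $A$ and $\theta$, and with them $c_0,c_1,\kappa$, are fixed. Generic constants do not depend on $\omega$.

\begin{lemma}[Unique solvability]\label{wp}
Each problem $\omega$ has a unique solution, and $0\le Y_t\le y_*(t)$.
\end{lemma}

\begin{proof}
Every solution on an interval $[t',T]$ satisfies
\begin{equation}\label{rep}
Y_t=\EE_t\Big[e^{k_2(T-t)}g_\omega(X_T)+\int_t^Te^{k_2(s-t)}\frac{F(s)}{\psi(s)}[\zeta_\omega(s,X_s)]_0^{p(s)}\,ds\Big].
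\end{equation}
Together with (\ref{lin}), this gives $0\le Y_t\le y_*(t)$.

Let $u$ be a decoupling field on $[t',T]$. Insert $y=u(t,x)$ into $b-kx$, $a$ and $f_\omega$. The resulting functions are continuous, Lipschitz in $x$, and bounded independently of $t'$. Mollify them and $g_\omega$ in $x$ to get $b^\delta,a^\delta,f^\delta,g^\delta$. Let
\[
u^\delta(t,x)=\EE\Big[g^\delta(X^\delta_T)+\int_t^Tf^\delta(s,X_s^\delta)\,ds\Big],
\]
where $X^\delta$ starts at $(t,x)$ and solves the SDE with the mollified coefficients. Then $u^\delta\to u$ pointwise, and $u^\delta$ is bounded independently of $\delta$ and $t'$. Moreover, $u^\delta$ has bounded spatial derivatives and is a classical solution of the linear Kolmogorov equation.

Let $\mathcal P_t$ be the Ornstein--Uhlenbeck semigroup generated by $kx\cdot\nabla+\frac1{2d}\Delta$. It satisfies $\|\nabla\mathcal P_tv\|_\infty\le C_dt^{-1/2}\|v\|_\infty$ for $t\le T$. Since $\lambda$ is finite and symmetric, Duhamel's formula reads
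\[
u^\delta(t)=\mathcal P_{T-t}g^\delta+\int_t^T\mathcal P_{s-t}\Big(b^\delta\cdot\nabla u^\delta+f^\delta+\int_E\big(u^\delta(s,\cdot+a^\delta e)-u^\delta\big)\lambda(de)\Big)ds .
\]
The integral over $E$ is bounded by $2d^2\|u^\delta\|_\infty$. Hence
\[
\|\nabla u^\delta(t)\|_\infty\le C_d+C_d\int_t^T(s-t)^{-1/2}\|\nabla u^\delta(s)\|_\infty\,ds .
\]
The singular Gronwall inequality bounds $\nabla u^\delta$ independently of $\delta$ and $t'$. The same bound holds for the Lipschitz constant of $u$, and the continuation principle of Section 4 applies.
\end{proof}

\section{Formation and propagation of the front}
The goal of this section is the following separation result.

\begin{theorem}[Separation of the initial values]\label{sep}
One can fix $\tau>0$ such that, for all large $d$, we have $Y_0\le1/4$ in problem $0$ and $Y_0\ge3/4$ in every problem $\omega$ with $|\omega|=1$.
\end{theorem}

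We first show that $Y_\tau$ is nearly a step function of $\zeta_\omega(\tau,X_\tau)$. We then follow this step from time $\tau$ back to time $0$. Throughout, $\tilde Y_t=e^{k_2(t-\tau)}Y_t$.

\subsection{Formation of the front}
Write $\zeta_s=\zeta_\omega(s,X_s)$.

\begin{lemma}\label{form}
Almost surely on the event $\{X_\tau\in\mathcal B\}$,
\[
-\zeta_\tau Y_\tau\le Cd^{-1/2},\qquad\zeta_\tau(1-Y_\tau)\le Cd^{-1/2}.
\]
\end{lemma}

\begin{proof}
We work conditionally on $\mathcal F_\tau$, on the event $\{X_\tau\in\mathcal B\}$. Put
\[
I_s=\int_\tau^s\psi BY_t\,dt\in[0,p(s)],\qquad\delta_s=\zeta_s-\zeta_\tau-I_s .
\]
We first show that
\begin{equation}\label{small}
\EE_\tau\min(1,|\delta_s|)\le Cd^{-1/2},\qquad\tau\le s\le T .
\end{equation}
Let $\varsigma$ be the first time after $\tau$ at which $\varrho_s=\varrho(s,X_s)$ satisfies $|\varrho_s|\ge2+p(T)$. By (\ref{drift}), the process $\mathcal N_s=\varrho_{s\wedge\varsigma}-\varrho_\tau-I_{s\wedge\varsigma}$ is a martingale. Before $\varsigma$ we have $|z|\le C$. A jump with mark $e$ changes $\varrho$ by $\psi(2a\,z\cdot e+a^2|e|^2)/(2R)$. Since $|e|=1/d$, $\int_E(z\cdot e)^2\lambda(de)=|z|^2/m$ and $\sigma=I_d/\sqrt d$, we get
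\begin{equation}\label{bracket}
|\mathcal N_s-\mathcal N_{s-}|\le C/d,\qquad\langle\mathcal N\rangle_T\le C/d .
\end{equation}
By Doob's inequality, $\EE_\tau\sup_s|\mathcal N_s|^2\le C/d$. Since $|\varrho_\tau|\le1$, the time $\varsigma$ does not occur in $[\tau,T]$ when $\sup_s|\mathcal N_s|<1$.

Next, $\tilde w_s-\tilde w_\tau$ is a centred Gaussian vector with independent coordinates of variance at most $(r_0-2)^2/d$. By Chebyshev's inequality for its squared norm, its norm is at most $r_0-1$ outside an event of probability $C/d$. In that case the last factor of $\varphi_\omega$ equals $1$ at both times $\tau$ and $s$. Then $\varphi_\omega$ changes by at most $|\omega\cdot(\tilde w_s-\tilde w_\tau)|$, whose mean is $O(d^{-1/2})$. This proves (\ref{small}).

Define a measure on $(\tau,T]$ and a process by
\[
\Pi(ds)=e^{k_2(s-\tau)}\rho_*(s)\big(F(s)\,ds+\ell_*\,{\rm Dirac}_T(ds)\big),\qquad\chi_s=\big[\zeta_s/p(s)\big]_0^1 .
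\]
By (\ref{lin}), $\Pi_t:=\Pi((t,T])$ equals $e^{k_2(t-\tau)}y_*(t)$ for $\tau\le t<T$. In particular $\Pi$ is a probability measure. Put $\tilde B(t)=\psi(t)B(t)e^{-k_2(t-\tau)}$. By (\ref{rep}) and the definitions,
\begin{equation}\label{three}
\tilde Y_t=\EE_t\int_{(t,T]}\chi\,d\Pi,\qquad I_s=\int_\tau^s\tilde B\,\tilde Y_t\,dt,\qquad p(s)=\int_\tau^s\tilde B\,\Pi_t\,dt .
\end{equation}
The definition of $\chi_s$ gives $\chi_s(p(s)\chi_s-\zeta_s)\le0$. Since $p$, $I$ and $\zeta_\tau$ are bounded, it follows that
\[
\chi_s\big(p(s)\chi_s-I_s\big)\le\chi_s\zeta_\tau+C\min(1,|\delta_s|).
\]
Integrate this inequality against $\Pi$ and apply $\EE_\tau$. By (\ref{small}), the right side becomes at most $\zeta_\tau Y_\tau+Cd^{-1/2}$. By (\ref{three}) and Fubini's theorem, the left side becomes
\[
\int_\tau^T\tilde B(t)\,\EE_\tau\Big[\Pi_t\int_{(t,T]}\chi^2\,d\Pi-\tilde Y_t^2\Big]dt .
\]
This is nonnegative by the Jensen and Cauchy--Schwarz inequalities, which proves the first claim.

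For the second claim, replace $\chi_s$, $\zeta_s$, $\tilde Y_t$, $I_s$, $\delta_s$ by $1-\chi_s$, $p(s)-\zeta_s$, $\Pi_t-\tilde Y_t$, $p(s)-I_s$, $-\delta_s$. All the relations used above remain true. The quantities $\zeta_\tau$ and $Y_\tau$ become $-\zeta_\tau$ and $1-Y_\tau$.
\end{proof}

\subsection{Travelling wave barriers}
For $j=0,1$ let
\[
Q_j(y)=\int_0^y\frac{c_j-B(0)s}{G_j(s)}\,ds,\qquad0\le y\le1 .
\]
By (\ref{speed}), $Q_j(0)=Q_j(1)=0$. Also $Q_j'(0)>0>Q_j'(1)$, and $Q_j'$ changes sign only once. So $Q_j>0$ on $(0,1)$. By definition,
\begin{equation}\label{wave}
B(0)y+Q_j'(y)G_j(y)=c_j .
\end{equation}
Let $\Theta_j$ solve $\Theta_j'=Q_j(\Theta_j)$ with $\Theta_j(0)=1/2$. It increases on $\RR$ from $0$ to $1$, and $\Theta_j'$ decays exponentially at $\pm\infty$. Furthermore,
\begin{equation}\label{Theta}
\Theta_j''=Q_j'(\Theta_j)\Theta_j',\qquad|\Theta_j''|+|\Theta_j'''|\le C\Theta_j',\qquad\Theta_j'(s+s')\le e^{C|s'|}\Theta_j'(s).
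\end{equation}

Write $r=|x-\xi|$. For $0\le t\le\tau$ define
\begin{align*}
V&=M_0(\tau-t)r^2+M_1r^4,\\
S_1&=\varrho+\theta\,\omega\cdot\tilde w-(c_1-\kappa)t+\kappa\tau-V,&v_1&=\Theta_1(d\,S_1)-\eta,\\
S_0&=\varrho-(c_0+\kappa)t-\kappa\tau+V,&v_0&=\Theta_0(d\,S_0)+\eta .
\end{align*}
Here $|\omega|=1$, and $d\,S_j$ is the product of the dimension and $S_j$. Since $|\varrho|+|\tilde w|\le C(1+r^2)$, we can fix $M_1$, independently of $M_0\ge1$ and $\tau$, such that
\begin{equation}\label{conf}
S_1\le-1\quad\mbox{and}\quad S_0\ge1\qquad\mbox{for }x\notin\mathcal B .
\end{equation}

\begin{lemma}[Barrier inequalities]\label{bar}
There are $\eta\in(0,1/16]$, $M_0\ge1$ and $\tau>0$ satisfying (\ref{tau}) such that the following holds for all large $d$. Let $j\in\{0,1\}$ and $(t,x)\in[0,\tau]\times\mathcal B$. Suppose that $0\le v_j(t,x)\le1$, and put $y=e^{k_2(\tau-t)}v_j(t,x)$. Then
\[
\LL_yv_1(t,x)\ge0\quad\mbox{if }j=1,\qquad\LL_yv_0(t,x)\le0\quad\mbox{if }j=0 .
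\]
\end{lemma}

\begin{proof}
We assume $M_0\tau\le1$. In this proof the constants are also independent of $\eta$, $M_0$ and $\tau$. Note that $0\le y\le y_*(t)\le\Lambda$. We drop the index $j$ where possible. On $\{r\le1\}$, the first three spatial derivatives of $S$ are bounded by $C$ as multilinear forms.

\emph{Step 1: expansion of the jump term.} For $e$ in the support of $\lambda$ and $s\in[0,1]$, put $\gamma(s)=d\,S(t,x+sae)$, where $a=a(t,x,y)$. Put also $\gamma_e=|\nabla S(t,x)\cdot e|/|e|$. Since $|e|=1/d$ and $a\le C$,
\[
|\gamma'|\le C(\gamma_e+d^{-1})\le C,\qquad|\gamma''|\le Cd^{-1},\qquad|\gamma'''|\le Cd^{-2}.
\]
By (\ref{Theta}) and the inequality $|\gamma'\gamma''|\le|\gamma'|^3+|\gamma''|^{3/2}$,
\[
|(\Theta\circ\gamma)'''|\le C\,\Theta'(\gamma(0))\,(\gamma_e^3+d^{-3/2}).
\]
The average of $\gamma_e^3$ over the sphere is $O(d^{-3/2})$, and $\lambda(E)=d^2$. So the third-order Taylor remainder contributes $\Theta'(d\,S)\,O(d^{1/2})$ to $\LL_yv$. Using $\Theta''=Q'(\Theta)\Theta'$, we obtain
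\begin{equation}\label{expand}
\LL_yv=d\,\Theta'(d\,S)\Big(\mathcal DS+Q'(\Theta(d\,S))\,\mathcal GS+O(d^{-1/2})\Big),
\end{equation}
where
\begin{align*}
\mathcal DS&=\partial_tS+b\cdot\nabla S+\frac1{2d}\Delta S+\frac{a^2}{2m}\Delta_zS,\\
\mathcal GS&=\frac12|\nabla S|^2+\frac{d\,a^2}{2m}|\nabla_zS|^2 .
\end{align*}

\emph{Step 2: freezing the coefficients at $(0,\xi)$.} The operators $\mathcal D$ and $\LL_y$ agree on functions that are quadratic in $x$. By Lemma \ref{prop} and (\ref{tau}), $\mathcal D\varrho=B(0)y+O(\tau)$ and $\mathcal D(\omega\cdot\tilde w)=0$. On $\mathcal B$ we have $\mathcal Dr^2=O(1)$ and $\mathcal Dr^4=O(r^2)$. Hence
\[
\mathcal DV=-M_0r^2+O(M_0\tau+r).
\]
Next,
\[
|\nabla_zS_j|^2=1+O(r+\tau),\qquad|\nabla_wS_j|^2=j\theta^2+O(r+\tau),
\]
and $a^2=G_0(y)-m/d+O(r+\tau)$. Since $m/d=1/2+O(1/d)$, this gives
\[
\mathcal GS_j=G_j(y)+O(r+\tau+1/d).
\]
Finally, $|y-\Theta(d\,S)|\le\eta+C\tau$. We insert these estimates in (\ref{expand}) and use (\ref{wave}) at the point $\Theta(d\,S)$. The bracket in (\ref{expand}) then equals
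\[
\pm(\kappa+M_0r^2)+\mathcal E,\qquad|\mathcal E|\le C_1\big(r+M_0\tau+\eta+d^{-1/2}\big),
\]
with the sign $+$ for $j=1$ and $-$ for $j=0$.

\emph{Step 3: choice of the parameters.} Take $\eta=\min(1/16,\kappa/(4C_1))$. Take $M_0=\max(1,C_1^2/\kappa)$, so that $C_1r\le M_0r^2+\kappa/4$. Then choose $\tau$ satisfying (\ref{tau}) and $M_0\tau\le\min(1,\kappa/(4C_1))$. As soon as $C_1d^{-1/2}\le\kappa/4$, we have $|\mathcal E|\le\kappa+M_0r^2$. So the bracket has the required sign.
\end{proof}

\emph{Proof of Theorem \ref{sep}.}
Fix $\eta$, $M_0$ and $\tau$ as in Lemma \ref{bar}, and let $d$ be large. On $[0,\tau]$ we have $f_\omega=k_2y$. So $\tilde Y$ is a martingale there, and it takes values in $[0,1]$ by Lemma \ref{wp}.

Let $|\omega|=1$ and put $D_t=v_1(t,X_t)-\tilde Y_t$. We claim that $D_\tau\le0$. If $S_1(\tau,X_\tau)\le-\kappa\tau/2$, then $v_1(\tau,X_\tau)\le0$ for large $d$. Otherwise $X_\tau\in\mathcal B$, by (\ref{conf}). On $\mathcal B$ we have $\varphi_\omega(\tau,\cdot)\ge\theta\,\omega\cdot\tilde w-\kappa\tau$. Since $\bar c=c_1-4\kappa$, this gives
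\[
\zeta_\tau\ge S_1(\tau,X_\tau)+\kappa\tau\ge\kappa\tau/2 .
\]
By Lemma \ref{form}, $Y_\tau\ge1-\eta\ge v_1(\tau,X_\tau)$ for large $d$. The claim follows.

For fixed $d$, the derivatives of $v_1$ are bounded and decay rapidly in $x$, because $S_1\to-\infty$ like $-r^4$. Hence $\LL_yv_1$ is bounded, and it is $C_d$-Lipschitz in $y$. By It\^o's formula, $D_t-\int_0^t\LL_{Y_s}v_1(s,X_s)\,ds$ is a square integrable martingale. On $\{D_s>0\}$ we have $0<v_1(s,X_s)<1$. For large $d$ this forces $X_s\in\mathcal B$, by (\ref{conf}). Thus Lemma \ref{bar} applies with $y=e^{k_2(\tau-s)}v_1(s,X_s)$, and $|y-Y_s|\le CD_s$. It follows that
\[
\LL_{Y_s}v_1(s,X_s)\ge-C_dD_s\qquad\mbox{on }\{D_s>0\}.
\]
The Meyer--Tanaka formula gives $D_\tau^+\ge D_t^++\int_t^\tau1_{\{D_{s-}>0\}}\,dD_s$. Taking expectations, we find
\[
\EE D_t^+\le C_d\int_t^\tau\EE D_s^+\,ds ,
\]
and so $D_0\le0$ by Gronwall's inequality. Since $S_1(0,\xi)=\kappa\tau$, we obtain $\tilde Y_0\ge\Theta_1(d\kappa\tau)-\eta\ge7/8$ for large $d$. By (\ref{tau}), $Y_0=e^{k_2\tau}\tilde Y_0\ge3/4$.

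Now let $\omega=0$ and put $D_t=\tilde Y_t-v_0(t,X_t)$. If $S_0(\tau,X_\tau)\ge\kappa\tau/2$, then $v_0(\tau,X_\tau)\ge1$ for large $d$. Otherwise $X_\tau\in\mathcal B$. Since $\bar c=c_0+4\kappa$, we then have
\[
\zeta_\tau\le S_0(\tau,X_\tau)-2\kappa\tau\le-\kappa\tau ,
\]
and Lemma \ref{form} gives $Y_\tau\le\eta\le v_0(\tau,X_\tau)$. So again $D_\tau\le0$. On $\{D_s>0\}$ we have $0<v_0(s,X_s)<1$ and $X_s\in\mathcal B$. By Lemma \ref{bar}, the drift $-\LL_{Y_s}v_0(s,X_s)$ of $D$ is at least $-C_dD_s$ on this event. The argument above yields $D_0\le0$. Thus $\tilde Y_0\le\Theta_0(-d\kappa\tau)+\eta\le1/8$, and $Y_0\le1/4$.
\hfill$\Box$

\section{Lower bounds beyond the threshold}
We now prove Theorem \ref{thB}. The family consists of the problems $\omega$, with $\tau$ as in Theorem \ref{sep}. By Lemmas \ref{prop} and \ref{wp}, they satisfy the assumptions and are uniquely solvable.

\subsection{Lower bound for the cost}
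Let $\varepsilon_0=\kappa\tau/(\theta(r_0+1))\in(0,1)$. For $|\omega|=1$, every point $(t,x)$ of the closed support of $\varphi_\omega$ satisfies $\omega\cdot\tilde w\ge\kappa\tau/\theta$ and $|\tilde w|\le r_0+1$. Hence it satisfies
\begin{equation}\label{cone}
w\ne0\qquad\mbox{and}\qquad\omega\cdot w\ge\varepsilon_0|w| .
\end{equation}
Near any query that violates (\ref{cone}), problems $\omega$ and $0$ have the same coefficients. They therefore give the same answer, derivatives included.

On the unit sphere of $\RR^n$, a cap $\{\omega:\omega\cdot\omega'\ge\varepsilon\}$ with $|\omega'|=1$ and $0\le\varepsilon<1$ has normalized measure at most $e^{-n\varepsilon^2/2}$ \cite[Lemma 2.2]{Ball}. So if $\omega$ is uniformly distributed, a fixed query satisfies (\ref{cone}) with probability at most $e^{-d\varepsilon_0^2/4}$.

Consider an algorithm of cost $n_0$ with the accuracy stated in (i). Run it with the same internal randomness on problem $0$ and on problem $\omega$, where $\omega$ is uniform and independent of that randomness. The queries of the first run are independent of $\omega$. The two runs coincide unless one of these queries satisfies (\ref{cone}). Hence the outputs differ with probability at most $n_0e^{-d\varepsilon_0^2/4}$.

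By Theorem \ref{sep}, the first output is below $1/2$ with probability at least $2/3$, and the second is above $1/2$ with probability at least $2/3$. So they differ with probability at least $1/3$. Thus $n_0\ge\frac13e^{d\varepsilon_0^2/4}$, which proves (i).

\subsection{Lower bound for the constant in the error estimate}
Take any problem with $|\omega|=1$, so that $Y_0\ge3/4$. With $Y_0^\pi=0$, $Z^\pi=0$ and $U^\pi=0$, the recursion (\ref{eulerX})--(\ref{eulerY}) is the Euler scheme for a forward system $(X^\circ,Y^\circ)$ with Lipschitz coefficients. This system consists of the first equation in (\ref{fbsde}) and
\[
dY^\circ_t=-f_\omega(t,X_t^\circ,Y_t^\circ)\,dt,\qquad Y_0^\circ=0 .
\]
Hence $\mathcal J^\pi\to\EE|g_\omega(X_T^\circ)-Y_T^\circ|^2$ as $h\to0$. Both $g_\omega$ and $Y^\circ$ are bounded by $C$.

Let $\varsigma$ be the first time at which $|\varrho|$ or $\theta|\omega\cdot\tilde w|$, evaluated along $X^\circ$, is at least $\bar c\tau/2$. We set $\varsigma=\infty$ if there is no such time. Before $\varsigma$ we have $\zeta_\omega<0$, and therefore $Y^\circ=0$. In particular $g_\omega(X_T^\circ)=Y_T^\circ=0$ on $\{\varsigma>T\}$.

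By Lemma \ref{prop} with $y=0$, the processes $\varrho$ and $\theta\,\omega\cdot\tilde w$, stopped at $\varsigma$, are martingales starting from $0$. As in (\ref{bracket}), their jumps and their predictable variations are at most $C/d$. A martingale $\mathcal N$ with $\mathcal N_0=0$, jumps bounded by $a'$ and $\langle\mathcal N\rangle_T\le v'$ satisfies Bernstein's inequality
\[
\mathbb P\Big(\sup_{t\le T}|\mathcal N_t|\ge s\Big)\le2\exp\Big(-\frac{s^2}{2(v'+a's)}\Big)
\]
(see \cite[Lemma 2.1]{vdG}). It follows that $\mathbb P(\varsigma\le T)\le4e^{-cd}$. So the limit of the loss is at most $Ce^{-cd}$. After decreasing $c$ and increasing $d_0$, this gives the two inequalities in (ii). Letting $h\to0$ in (\ref{apost}) gives the bound on its constant. The proof of Theorem \ref{thB} is complete.
\hfill$\Box$

\section{Concluding remarks}
For drivers $f(t,x,y)$, the weak coupling conditions of \cite{WWLGF} can be replaced by the single inequality $T<T^*$. When $s_y>0$, no horizon $T>T^*$ admits a dimension-free or polynomial bound, either for the constant in the a posteriori estimate or for the cost of any algorithm. A different loss or network architecture cannot avoid this, since the obstruction is the number of evaluations needed to locate a small cap in the data. The statement is a worst-case and asymptotic one. We have not tried to optimize $c$, $K$ or $d_0$, which depend on $T$ and on the constants of Assumption \ref{A1}.

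Several cases are not settled here. One is the critical horizon $T=T^*$. Another is coupling through the drift alone, $s_y=0$, where the difference between the two front speeds disappears. For drivers that also depend on $Z$ and on the jump term, the lower bound remains valid because the class is larger, but the threshold may then lie below $T^*$. Finally, Assumption \ref{A2} bounds $\sigma$ in the Frobenius norm, as in \cite{WWLGF}. Equations whose ellipticity constant is independent of $d$ are therefore outside our setting.

\begin{thebibliography}{99}

\bibitem{AAO} {\sc K. Andersson, A. Andersson, and C. W. Oosterlee}, {\em Convergence of a robust deep FBSDE method for stochastic control}, SIAM J. Sci. Comput., 45 (2023), pp. A226--A255.

\bibitem{Ant} {\sc F. Antonelli}, {\em Backward-forward stochastic differential equations}, Ann. Appl. Probab., 3 (1993), pp. 777--793.

\bibitem{Ball} {\sc K. Ball}, {\em An elementary introduction to modern convex geometry}, in Flavors of Geometry, Cambridge University Press, Cambridge, 1997, pp. 1--58.

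\bibitem{BBP} {\sc G. Barles, R. Buckdahn, and E. Pardoux}, {\em Backward stochastic differential equations and integral-partial differential equations}, Stoch. Stoch. Rep., 60 (1997), pp. 57--83.

\bibitem{BSS} {\sc G. Barles, H. M. Soner, and P. E. Souganidis}, {\em Front propagation and phase field theory}, SIAM J. Control Optim., 31 (1993), pp. 439--469.

\bibitem{BF} {\sc C. Bender and B. S. Flierl}, {\em A deep BSDE method for a class of strongly coupled FBSDEs}, arXiv:2609.29285 (2026).

\bibitem{BS} {\sc C. Bender and J. Steiner}, {\em A posteriori estimates for backward SDEs}, SIAM/ASA J. Uncertain. Quantif., 1 (2013), pp. 139--163.

\bibitem{BZ} {\sc C. Bender and J. Zhang}, {\em Time discretization and Markovian iteration for coupled FBSDEs}, Ann. Appl. Probab., 18 (2008), pp. 143--177.

\bibitem{CT} {\sc C.-S. Chow and J. N. Tsitsiklis}, {\em The complexity of dynamic programming}, J. Complexity, 5 (1989), pp. 466--488.

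\bibitem{DLM} {\sc G. Dal Maso, P. G. LeFloch, and F. Murat}, {\em Definition and weak stability of nonconservative products}, J. Math. Pures Appl., 74 (1995), pp. 483--548.

\bibitem{Del} {\sc F. Delarue}, {\em On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case}, Stochastic Process. Appl., 99 (2002), pp. 209--286.

\bibitem{EHJ} {\sc W. E, J. Han, and A. Jentzen}, {\em Deep learning-based numerical methods for high-dimensional parabolic partial differential equations and backward stochastic differential equations}, Commun. Math. Stat., 5 (2017), pp. 349--380.

\bibitem{FG} {\sc C. Feng and C. Garry}, {\em A posteriori error estimates for fully coupled McKean--Vlasov FBSDEs with jumps}, arXiv:2611.17087 (2026).

\bibitem{GOP} {\sc A. Gnoatto, K. Oberpriller, and A. Picarelli}, {\em Convergence of a deep BSDE solver with jumps}, arXiv:2501.09727 (2025).

\bibitem{HL} {\sc J. Han and J. Long}, {\em Convergence of the deep BSDE method for coupled FBSDEs}, Probab. Uncertain. Quant. Risk, 5 (2020), pp. 1--33.

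\bibitem{HRT} {\sc K. Hu, Z. Ren, and N. Touzi}, {\em On path-dependent multidimensional forward-backward SDEs}, arXiv:2201.05016 (2022).

\bibitem{HJKNW} {\sc M. Hutzenthaler, A. Jentzen, T. Kruse, T. A. Nguyen, and P. von Wurstemberger}, {\em Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations}, Proc. R. Soc. A, 476 (2020).

\bibitem{HN} {\sc M. Hutzenthaler and T. A. Nguyen}, {\em Multilevel Picard approximations for high-dimensional decoupled forward-backward stochastic differential equations}, arXiv:2204.08511 (2022).

\bibitem{LW} {\sc J. Li and Q. Wei}, {\em $L^p$ estimates for fully coupled FBSDEs with jumps}, Stochastic Process. Appl., 124 (2014), pp. 1582--1611.

\bibitem{MWZZ} {\sc J. Ma, Z. Wu, D. Zhang, and J. Zhang}, {\em On well-posedness of forward-backward SDEs---a unified approach}, Ann. Appl. Probab., 25 (2015), pp. 2168--2214.

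\bibitem{NY} {\sc A. S. Nemirovsky and D. B. Yudin}, {\em Problem Complexity and Method Efficiency in Optimization}, Wiley, New York, 1983.

\bibitem{NNW} {\sc A. Neufeld, T. A. Nguyen, and S. Wu}, {\em Multilevel Picard approximations overcome the curse of dimensionality in the numerical approximation of general semilinear PDEs with gradient-dependent nonlinearities}, arXiv:2311.11579 (2023).

\bibitem{vdG} {\sc S. van de Geer}, {\em Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes}, Ann. Statist., 23 (1995), pp. 1779--1801.

\bibitem{WWLGF} {\sc W. Wang, J. Wang, J. Li, F. Gao, and Y. Fu}, {\em Deep learning numerical methods for high-dimensional fully nonlinear PIDEs and coupled FBSDEs with jumps}, arXiv:2301.12895 (2023).

\end{thebibliography}
\end{document}
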